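# Saving One Seed: Doubly Exponential and EXPSPACE Lower Bounds for GLADE Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLADE synthesizer builds a grammar by inserting operators into seed inputs. Given enough seeds, its search space contains every regular language. We determine the cost of using as few seeds as possible when the target language must be generated exactly.

Some languages with $O(n)$-state DFAs over $O(n)$ letters can be obtained from two seeds of polynomial length, and also from one seed, but not from one seed shorter than $2^{2^n}$. We prove a matching upper bound of $2^{2^{O(n)}}$. For context-free targets, the blow-up from two seeds to one has no computable bound.

Deciding whether one seed suffices for a given DFA is EXPSPACE-complete, even over two letters. This also settles the complexity of deciding whether a DFA accepts a union-free language. The lower bounds hold for every search strategy over GLADE's space of grammars, with merging and character generalization allowed.

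## 1. Introduction

Tools that infer the input format of a program usually start from a few valid inputs, called seeds. In GLADE, due to Bastani, Sharma, Aiken and Liang [3], the seeds are also the material from which the grammar is built. Phase one inserts repetitions and alternations into each seed. Character generalization widens letters to sets of letters, and phase two merges repetitions to create recursion. The seeds therefore limit what the tool can output, however well it searches.

Bastani et al. prove that every regular language is a finite union of expressions reachable in phase one, each from its own seed [3, §4.1]. They bound neither the number nor the length of the seeds. In this paper, we ask how far their result can be sharpened. If a language can be obtained from few seeds, and also from short seeds, can it be obtained from few short seeds? Can the necessary number of seeds be computed, or at least estimated?

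For phase one, the least number of seeds coincides with a known quantity, the *union complexity* of the language [16]. Afonin and Golomazov proved it computable [1], and Nagy's survey notes that no simple algorithm for it is known [17]. We know of no earlier determination of the complexity of this problem, or of the size of an optimal decomposition.

We answer both questions negatively. Our contributions are:

- We construct languages with $O(n)$-state DFAs over $O(n)$ letters for which two seeds of polynomial length suffice. One seed also suffices, but it must be longer than $2^{2^n}$. The optimal number of seeds is always attainable with length $2^{2^{O(n)}}$ for such DFAs (Sections 4.1 and 4.2).
- We prove that deciding whether one seed suffices is EXPSPACE-complete for DFAs and NFAs. For $n$-state DFAs over three letters and any fixed $\delta\in(0,1)$, it is EXPSPACE-hard to distinguish one seed from $2^{n^{1-\delta}}$ seeds, although $3^n$ always suffice (Section 4.3).
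- We show that for context-free targets, replacing two seeds by one can increase the length beyond every computable bound (Section 5).
- We extend the length bound from exact generation to recall, for grammars that generate only valid inputs (Section 6.2).

## 2. Problem Formulation

A *seed expression* is a nonempty concatenation of letters and *repetitions* $(R_1+\dots+R_k)^*$, where $k\ge1$ and the *alternatives* $R_i$ are seed expressions. We also allow the expression $\epsilon$ on its own. The *seed* of an expression is the string of its letters, read from left to right. Phase one preserves this string, and every seed expression is reachable from its seed by some sequence of generalization steps [3, §4.1 and Appendix B].

A list of seed expressions is translated to a grammar as follows. Each repetition receives a nonterminal $X$. Write $\beta(R)$ for $R$ with its outermost repetitions replaced by their nonterminals. The productions for $X$ are $X\to\epsilon$ and $X\to X\beta(R_i)$, one for each alternative. The start symbol has a production $S\to\beta(R)$ for each expression $R$ in the list.

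**Definition 2.1.** A *GLADE grammar with $m$ seeds* is obtained from the translation of $m$ seed expressions by any number of the following operations:

- **Character generalization:** replace an occurrence of a letter by a *letter class*, that is, a set of letters containing it.
- **Merging:** identify two repetition nonterminals, possibly from different seeds.

Its *length* is the total length of the seeds. It is *plain* if neither operation is used. For a nonempty language $L$, let $\sigma(L)$ be the least number of seeds of a plain grammar for $L$. Let $\sigma^+(L)\le\sigma(L)$ be the least number over all GLADE grammars for $L$.

Every output of GLADE has this form, whichever candidate ordering and checks are used. We treat an ungeneralized letter as a class of size one.

A *monoid* is a language that contains $\epsilon$ and is closed under concatenation. Each repetition nonterminal generates a monoid, even after merging. A grammar with $m$ seeds therefore generates a union of $m$ *components*, each a product of letter classes and monoids. A component that contains $\epsilon$ is a product of monoids only.

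For example, $a^*+a^*bb^*$ uses the seeds $a$ and $abb$. The same language is $a^*b^*$, which uses the single seed $ab$. In contrast, $a^*+b^*$ needs two seeds, because a product of monoids that contains $a$ and $b$ also contains $ab$ or $ba$.

A language is *union-free* if it has a regular expression without $+$. Since $(R_1+\dots+R_k)^*=(R_1^*\cdots R_k^*)^*$, the number $\sigma(L)$ is the least number of union-free languages with union $L$. In particular, $\sigma(L)=1$ exactly when $L$ is union-free.

## 3. Overview

All of our lower bounds use one construction, which extends the example above. Suppose a product of monoids contains the letters $g$ and $h$ but not the word $hg$. Then the factors containing $g$ precede those containing $h$. If we also exclude a word $gyh$, then no factor between them contains $y$. Several letters $g$ can restrict the same factors. These factors are then confined to an intersection of languages, although an automaton for the target never has to compute that intersection.

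**Schedules.** A *schedule* over an alphabet $\Gamma$ is a sequence $\mathcal K_1,\dots,\mathcal K_d$ of nonempty finite families of monoids in $\Gamma^*$. Its *zones* are the monoids $Z_i=\bigcap\mathcal K_i$. It is *complete* if $Z_1\cdots Z_d=\Gamma^*$.

**Guards.** For each member of $\mathcal K_i$, introduce a fresh letter $g$, called its *guard*, and denote that member by $K_g$. Let $\Delta_i$ be the set of guards for $\mathcal K_i$, and let $\Delta_{d+1}=\{e\}$ hold one more guard. Put $\Delta=\bigcup_i\Delta_i$ and $\Sigma=\Gamma\cup\Delta$. The *guarded language* $L$ of the schedule consists of all words over $\Sigma$ except the following:

- **(F1)** the words in $\Gamma^+\Delta_1$ and in $e\Gamma^+$;
- **(F2)** the words in $\Delta_{i+1}\Delta_i$, for $1\le i\le d$;
- **(F3)** the words in $g(\Gamma^*\setminus K_g)\Delta_{i+1}$, for $1\le i\le d$ and $g\in\Delta_i$.

Only these exact words are excluded; they may occur as factors of words in $L$.

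**Proposition 3.1.** *Let $L$ be the guarded language of a schedule.*

*(a) If each $K_g$ has a DFA with $n_g$ states, then $L$ has a DFA with $6+\sum_g(n_g+1)$ states, computable in polynomial time.*

*(b) If each $K_g$ has a one-seed grammar of length at most $\ell$, then $L$ has a two-seed grammar of length $O(|\Sigma|^4+|\Sigma|^2\ell)$.*

*(c) If, in addition to the hypothesis of (b), the schedule is complete and each zone has a one-seed grammar, then $L$ has a one-seed grammar.*

*The grammars in (b) and (c) use merging or character generalization only if the given ones do.*

Conversely, a single seed is forced to follow the schedule:

**Proposition 3.2.** *Let $M_1,\dots,M_r$ be any monoids with $\Delta\subseteq M_1\cdots M_r\subseteq L$. There are indices $i_1\le\dots\le i_r$ such that $M_t\cap\Gamma^*\subseteq Z_{i_t}$ for all $t$. In particular,*
$$(M_1\cdots M_r)\cap\Gamma^*\subseteq Z_1\cdots Z_d.$$

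We prove both propositions in Appendix A.

**Error zones.** For a nonempty language $Y\subseteq\Gamma^*$, define
$$D(Y)=\{\epsilon\}\cup\{w\in\Gamma^*: w\text{ is not a prefix of any word of }Y\}.$$
This is a monoid, because every extension of a non-prefix is a non-prefix. A DFA for $Y$ yields one for $D(Y)$ with one more state. Placed at the start of a schedule, $D(Y)$ covers every word that departs from $Y$, but covers no nonempty prefix of a word of $Y$.

## 4. Phase One: Regular Languages

### 4.1 Upper Bounds

**Theorem 4.1.** *Let $L$ be a nonempty language over $k\ge2$ letters.*

*(a) Suppose $L$ has an $n$-state DFA. Then $\sigma(L)\le k^n$, and $L$ has a plain grammar with $\sigma(L)$ seeds and length $k^{2^{O(n)}}$. Merging alone cannot reduce the number of seeds below $\sigma(L)$. Given the DFA and $m$, both $\sigma(L)\le m$ and $\sigma^+(L)\le m$ are decidable in exponential space.*

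*(b) Suppose $L$ has an $s$-state NFA. If $\sigma(L)=1$, then $L$ has a plain one-seed grammar of length $k^{2^{O(s^2)}}$. Given the NFA, both $\sigma(L)=1$ and $\sigma^+(L)=1$ are decidable in exponential space.*

The proof, in Appendix B, enlarges each monoid to the set of words that map some set of states into itself.

### 4.2 Seed Length

We now force a seed to spell out every word of a finite set $W$.

**Definition 4.2.** Let $\Gamma=\Theta\cup\{\dashv\}$ with ${\dashv}\notin\Theta$, and let $W\subseteq\Theta^{N-1}{\dashv}$ be nonempty. Monoids $H_1,\dots,H_q\subseteq\Gamma^*$ *isolate* $W$ if:

1. every prefix of a word of $H_j$ that ends in $\dashv$ belongs to $H_j$;
2. $H_1\cap\dots\cap H_q=W^*$;
3. no two words of $W$ differ in exactly one position.

Their *isolating schedule* is
$$\{D(H_1)\},\ \dots,\ \{D(H_q)\},\ \{H_1,\dots,H_q\},\ \{\Theta^*\}.$$

**Proposition 4.3.** *The isolating schedule is complete. Let $L$ be its guarded language, and let $M_1,\dots,M_r$ be generated by repetition nonterminals of a GLADE grammar of length $\ell$. If $\Delta\subseteq M_1\cdots M_r\subseteq L$, then $M_1\cdots M_r$ contains at most $\ell/N$ words of $W$. In particular, every one-seed GLADE grammar for $L$ has length at least $N|W|$.*

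We give a proof in Appendix C.1. To apply it, take $\Gamma=\{0,1,a_1,\dots,a_{n+1}\}$ with ${\dashv}=a_{n+1}$, and define
$$V_0=\{00,11\},\qquad V_j=V_{j-1}\,a_j\,V_{j-1},\qquad W=V_n{\dashv}.\tag{1}$$
For example, when $n=2$ the set $W$ contains $00\,a_1\,11\,a_2\,11\,a_1\,00\,a_3$. In general, it has $2^{2^n}$ words of length $3\cdot2^n$. The letters $a_j$ trace a binary counter, and each bit of the counter can be checked by an automaton with a constant number of states.

**Theorem 4.4.** *For every $n\ge1$ there is a language $L_n$ over $3n+7$ letters such that:*

1. *$L_n$ has a DFA with $O(n)$ states and a plain two-seed grammar of length $n^{O(1)}$;*
2. *$L_n$ has a plain one-seed grammar;*
3. *every one-seed GLADE grammar for $L_n$ has length at least $3\cdot2^n\cdot2^{2^n}$.*

We give a proof in Appendix C.2. Together with Theorem 4.1(a), it shows that the worst-case length needed for an optimal number of seeds is $2^{2^{\Theta(n)}}$, for $n$-state DFAs over $O(n)$ letters.

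The theorem also concerns ordinary regular expressions. An expression with a single $+$ can denote a union-free language whose shortest union-free expression is doubly exponential in a fixed positive power of the original size. By Theorem 4.1(b), a third exponential never occurs.

### 4.3 Computational Complexity

By Section 3, the guarded language of a schedule of regular monoids has a one-seed grammar exactly when the schedule is complete. Completeness is hard because a zone can test an exponentially long distance:

**Proposition 4.5.** *It is EXPSPACE-hard to decide whether a schedule, given by DFAs for its members, is complete.*

Concatenating copies of the guarded language then amplifies the gap between one seed and two.

**Theorem 4.6.** *The following hold for both $\tau=\sigma$ and $\tau=\sigma^+$.*

*(a) Deciding $\tau(L)=1$ is EXPSPACE-complete for DFAs and for NFAs, even over two letters. So is deciding $\tau(L)\le m$, given a DFA and $m$.*

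*(b) For every fixed $\delta\in(0,1)$, it is EXPSPACE-hard to distinguish $\tau(L)=1$ from $\tau(L)\ge2^{n^{1-\delta}}$, given an $n$-state DFA over three letters.*

We prove both results in Appendix D.

## 5. Phase Two: Context-Free Languages

With merging, a short seed can describe an unbounded counter. Two such counters isolate the run of a two-counter machine. The two-seed grammar only mentions each counter separately, whereas a single seed has to spell out the run.

**Theorem 5.1.** *For every computable function $f$ there is a language that has a two-seed GLADE grammar of some length $\ell$, and has a one-seed GLADE grammar, but has no one-seed GLADE grammar of length at most $f(\ell)$.*

We give a proof in Appendix C.3. The only merges it needs are those that describe balanced parentheses.

## 6. Extensions

### 6.1 Fixed Alphabets and More Seeds

**Proposition 6.1.** *Theorems 4.4 and 5.1 hold over four letters, with $O(n^2)$ states in Theorem 4.4. For each fixed $m\ge1$, they also hold with $m+1$ and $m$ seeds in place of two and one, using $m-1$ additional letters.*

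### 6.2 Recall

Bastani et al. sample from a target grammar by choosing productions uniformly at random. The *recall* of a synthesized grammar is the probability that it generates the sampled word [3, §§2 and 8.1].

**Proposition 6.2.** *For every $n\ge1$ there is a context-free grammar of size $n^{O(1)}$, over $O(n)$ letters, whose language $L'_n$ has an $O(n^3)$-state DFA and a plain one-seed grammar, and which has the following property. Every GLADE grammar with $m$ seeds and length at most $2^{2^n}$ that generates a subset of $L'_n$ has recall at most $m\exp(-n)$.*

One very long seed thus achieves perfect precision and recall. Polynomially many seeds of total length $2^{2^n}$ achieve exponentially small recall at perfect precision. We prove both propositions in Appendix E.

## 7. Discussion

**Seed selection.** A seed that is redundant for expressibility may be essential for succinctness. Seed sets for GLADE are therefore better compared by total length than by count. The lower bounds apply even to a synthesizer that knows the target and has unlimited time.

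**Limitations.** Our languages are worst-case constructions. The positive statements concern the search space, and we do not claim that GLADE's greedy search finds the grammars they describe. The tight bound $2^{2^{\Theta(n)}}$ uses a growing alphabet; for $n$-state DFAs over four letters, our bounds are $2^{2^{\Omega(\sqrt n)}}$ and $2^{2^{O(n)}}$. For NFAs, we settle the complexity only of the one-seed problem.

## 8. Related Work

**Synthesizing input grammars.** Bendrissou, Gopinath and Zeller examine GLADE's limits experimentally [4]. Later tools such as Arvada [11] and V-Star [10] use different spaces of grammars, to which our bounds do not apply.

**Union-free languages.** Brzozowski introduced these languages and showed that every regular language is a finite union of them [5]; see [6] for the history. Nagy studied union complexity [16, 17], and Afonin and Golomazov proved it computable [1]. Holzer et al. observe that distributing unions gives exponentially many components of linear size, and that one might prefer fewer, larger components [9]. Theorem 4.4 shows how large these may have to be.

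**Decomposing regular languages.** The enlargement of factors in Appendix B is in the spirit of Conway's factor theory [7]. Related problems with unknown factors include language primality, which is PSPACE-complete for DFAs [12], and regular language matching, which is EXPSPACE-complete [2]. In those problems the shape of the product is prescribed. Here the number of factors is unbounded, and the guards make the language itself impose the shape.

**Succinctness and hardness.** Gelade and Neven prove doubly exponential lower bounds for eliminating complement and intersection from regular expressions [8]. Our blow-up also comes from an intersection, but neither operator occurs in the input, and the language has a small DFA. Detecting faulty computations at exponential distance is a technique of Meyer and Stockmeyer [14]. Non-recursive trade-offs originate with Meyer and Fischer [13]. Counting with intersections of small automata, by bits or by primes, is standard.

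## 9. Conclusion

Every regular language lies in GLADE's search space, but the number and the length of the seeds cannot in general be kept small together. Saving one seed can cost a double exponential for regular targets, and more than any computable amount for context-free targets. For a DFA, deciding whether one seed suffices is EXPSPACE-complete.

## A. Properties of Guarded Languages

### A.1 Proof of Proposition 3.1

An excluded word has guards only in its first or last position. Hence $L$ contains $J=\Sigma^+\Delta\Sigma^+$. It also contains $\Gamma^*$ and $\Delta$.

**Part (a).** The DFA has an initial state, one state each for $\Gamma^+$ and $e\Gamma^+$, and one state for each one-letter word $g\in\Delta$. For each $g\ne e$, a copy of the DFA for $K_g$ reads the letters of $\Gamma$ that follow an initial $g$. All of these states accept, except the one for $e\Gamma^+$.

When a guard is read in a position other than the first, the current state determines whether the word read so far is excluded. If it is not, the DFA moves to an accepting sink. If it is, the DFA moves to a rejecting state from which every letter leads to that sink. This gives the stated number of states.

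**Parts (b) and (c).** Let $A=L\cap\Sigma^+\Delta\Sigma^*$ and $B=(\Delta\setminus\{e\})\Gamma^+$. Then $L\setminus\Gamma^*=A\cup B\cup\Delta$. We claim that whenever $\Delta\cup\{\epsilon\}\subseteq Y\subseteq L$,
$$A^*YB^*=(L\setminus\Gamma^*)\cup Y.\tag{2}$$
The inclusion $\supseteq$ is immediate. For the other inclusion, a word that uses a factor from $A$ lies in $A$ or in $A\Sigma^+\subseteq J$. A word that uses a factor from $B$ lies in $B$ or in $\Sigma^+B\subseteq J$. Every other word lies in $Y$.

Now let
$$Y_0=\Delta_1^*\Delta_2^*\cdots\Delta_{d+1}^*,\qquad Y_1=\Delta_1^*Z_1\Delta_2^*Z_2\cdots Z_d\Delta_{d+1}^*.$$
The order of the factors shows that $Y_1$ avoids (F1) and (F2). If $gyh\in Y_1$ with $g\in\Delta_i$, $y\in\Gamma^*$ and $h\in\Delta_{i+1}$, then $y\in Z_i\subseteq K_g$. So $Y_1$ avoids (F3) as well, and $Y_0\subseteq Y_1\subseteq L$. By (2),
$$L=A^*Y_0B^*\cup\Gamma^*,$$
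and $L=A^*Y_1B^*$ if the schedule is complete.

It remains to write $A^*$ and $B^*$ as repetitions. We have
$$A=J\ \cup\ \Gamma^+(\Delta\setminus\Delta_1)\ \cup\bigcup_{g,h\in\Delta}g\,Y_{g,h}\,h.$$
Here $Y_{g,h}$ is $K_g$ if $(g,h)\in\Delta_i\times\Delta_{i+1}$ for some $i$, is $\Gamma^+$ if $(g,h)\in\Delta_{i+1}\times\Delta_i$ for some $i$, and is $\Gamma^*$ otherwise.

Expand $J$ into the alternatives $\Sigma^*agb\Sigma^*$, for $a,b\in\Sigma$ and $g\in\Delta$. Expand each $\Gamma^+$ into the alternatives $a\Gamma^*$, and each set of guards into its letters. Use a separate copy of the given grammar for each occurrence of $K_g$. The alternatives for $A$ and $B$ then have total length $O(|\Sigma|^4+|\Sigma|^2\ell)$. $\square$

### A.2 Proof of Proposition 3.2

If $t_1\le t_2\le t_3$ and $w_j\in M_{t_j}$ for each $j$, then $w_1w_2w_3\in M_1\cdots M_r\subseteq L$. The same holds for two words.

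Each guard $g$ is a single letter of the product, so it lies in some $M_t$. Let $f(g)$ be the least such $t$. Let $p_i$ be the maximum of $f$ on $\Delta_i$, attained at $g_i$. If $p_{i+1}\le p_i$, then $g_{i+1}g_i\in L$, contrary to (F2). Thus $p_1<\dots<p_{d+1}$.

Let $y\in M_t\cap\Gamma^*$. There are three cases:

- If $t\le p_1$, then $yg_1\in L$, so $y=\epsilon$ by (F1).
- If $t\ge p_{d+1}$, then $ey\in L$, so $y=\epsilon$ by (F1).
- If $p_i\le t\le p_{i+1}$, then $gyg_{i+1}\in L$ for every $g\in\Delta_i$. By (F3), $y\in Z_i$.

Take $i_t$ to be the largest $i\le d$ with $p_i\le t$, or $1$ if there is none. This proves the first claim. The second follows because the zones are monoids, so $Z_{i_1}\cdots Z_{i_r}\subseteq Z_1\cdots Z_d$. $\square$

## B. Upper Bounds

**Lemma B.1.** *The language of a possibly partial DFA with $s$ states over $k\ge2$ letters is a union of at most $k^s-1$ seed expressions, each of length $k^{O(s^2)}$. If it is a monoid, it has a single seed expression of length $k^{O(s^2)}$.*

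*Proof.* We bound the number $c_s$ and the length $\ell_s$ of the expressions by induction, starting from $c_0=\ell_0=0$. Let $p$ be the initial state, and delete it to obtain a smaller automaton.

A word that returns to $p$ for the first time is a letter or has the form $awb$. In the latter case, $w$ leads in the smaller automaton from $pa$ to the set $\{q:qb=p\}$. The words leading from $p$ to $p$ are therefore described by an expression $E$ that is either $\epsilon$ or a repetition. It has at most $k+k^2c_{s-1}\le k^{s+1}-2$ alternatives, each of length at most $\ell_{s-1}+2$.

Cut an accepted word at its last visit to $p$. It lies in $E$, if $p$ is accepting, or in $Eaw$ for a word $w$ accepted from $pa$ in the smaller automaton. Hence
$$c_s\le1+kc_{s-1}\le k^s-1,\qquad \ell_s+2\le k^{s+1}(\ell_{s-1}+2).$$
This gives the first claim. A monoid equals its own star, so for the second claim we put the expressions other than $\epsilon$ under one star, or use $\epsilon$ if there are none. $\square$

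Fix a complete DFA for $L$, with $n$ states and initial state $q_0$. For a set $P$ of states, let $\operatorname{Stab}(P)=\{w:Pw\subseteq P\}$. This is a monoid, and the subset construction gives it a DFA with at most $2^n$ states. A *chain* is a product
$$\operatorname{Stab}(P_0)\,C_1\operatorname{Stab}(P_1)\cdots C_r\operatorname{Stab}(P_r)$$
in which:

- the $P_i$ are distinct, and each $C_i$ is a letter class or $\{\epsilon\}$;
- $q_0\in P_0$ and $P_{i-1}C_i\subseteq P_i$ for all $i$;
- every state of $P_r$ is accepting.

Every chain is contained in $L$ and has $r<2^n$.

**Lemma B.2.** *Every product $F_1\cdots F_r\subseteq L$ of letter classes and arbitrary monoids is contained in a chain whose letter classes form a subsequence of its own.*

*Proof.* Let $P_t$ be the set of states reached from $q_0$ by $F_1\cdots F_t$. If $F_t$ is a letter class, put $C_t=F_t$. If $F_t$ is a monoid, put $C_t=\{\epsilon\}$. In that case $P_{t-1}\subseteq P_t$ because $\epsilon\in F_t$, and $F_t\subseteq\operatorname{Stab}(P_t)$ because $F_tF_t=F_t$.

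In both cases $F_t\subseteq C_t\operatorname{Stab}(P_t)$, and all conditions for a chain hold except possibly distinctness. If $P_i=P_j$ with $i<j$, the segment from $\operatorname{Stab}(P_i)$ to $\operatorname{Stab}(P_j)$ is contained in $\operatorname{Stab}(P_i)$. Replace it by that factor, and repeat until the sets are distinct. $\square$

**Proof of Theorem 4.1(a).** Lemma B.1 gives $\sigma(L)\le k^n$. It also gives every chain a one-seed grammar of length $k^{2^{O(n)}}$ without merges. This grammar is plain if the letter classes of the chain are singletons.

By Lemma B.2, $\sigma^+(L)$ is therefore the least number of chains with union $L$. Likewise, $\sigma(L)$ is the least number of chains with singleton classes and union $L$. The lemma allows arbitrary monoids, so merging does not lower this second number. The length bound follows by summing over at most $k^n$ chains.

To decide either inequality, guess at most $\min(m,k^n)$ chains of the appropriate kind. Build an NFA of exponential size for their union, and compare it with the DFA. Equivalence of NFAs is decidable in space polynomial in their size, and Savitch's theorem removes the guessing. $\square$

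**Proof of Theorem 4.1(b).** Use the subset DFA, which has $2^s$ states. If $L$ is a single component, its number of letter classes equals the length of a shortest word of $L$, which is less than $s$. By Lemma B.2, $L$ equals a chain with fewer than $s$ letter classes.

Whenever $C_i=\{\epsilon\}$, the nonempty set $P_{i-1}$ is strictly contained in $P_i$. So the chain has at most $s2^s$ monoid factors. Membership of $w$ in $\operatorname{Stab}(P)$ depends only on the Boolean transition matrix of $w$ in the NFA. Each factor therefore has a DFA with at most $2^{s^2}$ states. Lemma B.1 gives the length bound, and the algorithm of part (a), guessing one such chain, uses exponential space. $\square$

## C. Lower Bounds on Seed Length

### C.1 Proof of Proposition 4.3

**Completeness.** A word $w$ that lies in no $D(H_j)$ is a prefix of a word of $H_j$ for every $j$. Write $w=uv$, where $v\in\Theta^*$ and $u$ is empty or ends in $\dashv$. By condition 1, $u$ lies in every $H_j$. So $w$ lies in the product of the last two zones.

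**Each word of $W$ comes from one factor.** Let $y\in W$, and suppose $y=y_1\cdots y_r$ with $y_t\in M_t$. Take the indices $i_t$ from Proposition 3.2. Let $y_t$ and $y_{t'}$ be the first and last nonempty factors.

The word $y_t$ is a nonempty prefix of $y\in\bigcap_jH_j$, so it lies in no $D(H_j)$. Hence $i_t\ge q+1$. The word $y_{t'}$ ends in $\dashv$, so it is not in $\Theta^*$. Hence $i_t\le i_{t'}\le q+1$. By condition 2,
$$M_t\cap\Gamma^*\subseteq W^*.\tag{3}$$
Every nonempty word of $W^*$ has length at least $N$, so $y_t=y$.

**Each word of $W$ needs its own alternative.** Take a parse tree of $y$ from the nonterminal that generates $M_t$. Choose a deepest node whose production $X\to X\beta$ contains a letter class. Every nonterminal child of this node yields $\epsilon$, so the yield of the node is spelled by the letter classes of $\beta$ alone.

Replacing the subtree at this node by $X\to\epsilon$ gives a word of $M_t\cap\Gamma^*$ shorter than $y$. By (3), that word is empty. So the node yields all of $y$, and $\beta$ has exactly $N$ letter classes $C_1,\dots,C_N$. Varying the letters chosen at the node shows that
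$$y\in C_1\cdots C_N\subseteq M_t.$$

Suppose $C_1\cdots C_N$ contained another word $y'\in W$. Change $y$ to agree with $y'$ in one position where they differ. The result lies in $M_t\cap\Gamma^N$, hence in $W$ by (3). This contradicts condition 3.

Distinct words of $W\cap M_1\cdots M_r$ thus give distinct alternatives, each with $N$ letters outside its nested repetitions. These letters occupy disjoint positions of the seeds, so there are at most $\ell/N$ such words.

Finally, $L$ contains $\epsilon$, $\Delta$ and $W$. The single component of a one-seed grammar for $L$ is therefore such a product, and it contains all of $W$. $\square$

### C.2 Proof of Theorem 4.4

Use the set $W$ from (1), and let $U_j=\{a_{j+1},\dots,a_{n+1}\}$. Put $H_0=(V_0U_0)^*$. For $1\le j\le n$, let $H_j$ consist of the words that lie in $(a_jU_j)^*$ after all letters outside $U_{j-1}$ are erased. These are monoids with DFAs of at most five states. We check that they isolate $W$.

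Condition 1 holds because $\dashv$ can only end a block of $V_0U_0$ or of $a_jU_j$. Condition 3 holds because $00$ and $11$ differ in two positions.

For condition 2, we show by induction that
$$H_0\cap\dots\cap H_j=(V_jU_j)^*.$$
The case $j=0$ is the definition. Words of $V_{j-1}$ contain no letter of $U_{j-1}$. So a word of $(V_{j-1}U_{j-1})^*$ lies in $H_j$ exactly when its separators from $U_{j-1}$ form a word of $(a_jU_j)^*$. This says that the word lies in $(V_{j-1}a_jV_{j-1}U_j)^*$, as required. The case $j=n$ is condition 2.

Let $L_n$ be the guarded language of the isolating schedule. Its alphabet has $n+3$ letters from $\Gamma$ and $2n+4$ guards. Each member of the schedule has a DFA with at most six states, and hence a seed expression of length $n^{O(1)}$ by Lemma B.1. Each zone is a regular monoid, so it also has a seed expression. The three claims now follow from Propositions 3.1 and 4.3. $\square$

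### C.3 Proof of Theorem 5.1

It is undecidable whether a deterministic two-counter machine halts from zero counters [15]. Hence the running times of halting machines have no computable bound in terms of their size.

Take a halting machine with initial state $q_0$, whose transitions are increments, decrements and zero tests. We may assume that it empties both counters before entering its unique halting state. We may also assume that each counter has at least one increment and one decrement transition. Add a transition $\dashv$ from the halting state to $q_0$ that tests both counters for zero.

Let $\Gamma$ be the set of transitions. Let $W$ consist of one word, the halting run followed by $\dashv$. We define two kinds of monoids.

- **States.** For each state $p$, the monoid $H_p$ is accepted by an automaton that stores one bit. A transition with source $p$ may be read only when the bit is $1$, and any other transition only when it is $0$. The new bit records whether the target is $p$. The initial and accepting value is $1$ if $p=q_0$, and $0$ otherwise.
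- **Counters.** For each counter $c$, the monoid $H_c$ consists of the words along which $c$ starts and ends at zero, never becomes negative, and is zero at each of its zero tests.

The intersection of these monoids consists of the runs from the initial configuration to itself. The machine is deterministic and halts, so this intersection is $W^*$. After $\dashv$, each bit and counter has its initial value, which gives condition 1. Condition 3 is vacuous. So the monoids isolate $W$.

By Lemma B.1, $H_p$ and $D(H_p)$ have seed expressions of length $|\Gamma|^{O(1)}$. For a counter $c$, partition $\Gamma$ into $\mathit{Inc}$, $\mathit{Dec}$, $\mathit{Test}$ and $\mathit{Other}$, according to the action on $c$. In the seed expression
$$\Big(\sum_{o\in\mathit{Other}}o+\sum_{a\in\mathit{Inc},\ b\in\mathit{Dec}}a(ab)^*b\Big)^*,$$
merge all repetitions. The resulting productions are $X\to\epsilon\mid Xo\mid XaXb\mid Xab$. They generate the words without tests of $c$ in which its increments and decrements are balanced like parentheses. Then
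$$H_c=(X+\mathit{Test})^*,$$
$$D(H_c)=\big(H_c\,\mathit{Dec}\,\Gamma^*+H_c\,\mathit{Inc}\,(X+\mathit{Inc})^*\,\mathit{Test}\,\Gamma^*\big)^*.$$
The second identity holds because the first violation is either a decrement at zero or a test at a positive value. Expanding the sets of letters gives one-seed grammars of length $|\Gamma|^{O(1)}$.

The zones $W^*$ and $\Theta^*$ also have seed expressions. By Propositions 3.1 and 4.3, the guarded language has a two-seed grammar of length $|\Gamma|^{O(1)}$. It also has a one-seed grammar, and every such grammar is longer than the run. If the theorem failed for some computable $f$, which we may take to be nondecreasing, then $f(|\Gamma|^{O(1)})$ would bound the running time. This is impossible. $\square$

## D. Hardness of Minimizing the Number of Seeds

### D.1 Proof of Proposition 4.5

Fix a deterministic one-tape Turing machine that decides an EXPSPACE-complete language in exponential space. Given a nonempty input $x$, choose $q\ge|x|+2$, polynomial in $|x|$, such that the machine stays within the first $2^q-1$ cells. Let $p_1,\dots,p_q$ be the first $q$ primes, and let $N=p_1\cdots p_q\ge2^q$.

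Write configurations as words of length $N-1$, with the state attached to the scanned cell, and let halting configurations repeat forever. The computation is an infinite word $\omega=\flat c_0\flat c_1\flat\cdots$ over a fixed alphabet $\Lambda$. There is a fixed function $f:\Lambda^3\to\Lambda$ such that
$$\omega_{i+N}=f(\omega_{i-1},\omega_i,\omega_{i+1})\qquad(i\ge2),$$
and such that $f(a,b,c)=\flat$ exactly when $b=\flat$.

Let $\hat x$ be $x$ with the initial state attached to its first letter, and let $\sqcup$ be the blank. For $1\le j\le q$, define two languages, each with a DFA of polynomial size.

- $G_j$ consists of the words that contain the accepting state and begin with $\flat\,\hat x\,{\sqcup}^{m}\,\flat$, for some $m$ such that $p_j$ divides $1+|x|+m$.
- $E_j$ consists of the words $ubc$, with $b,c\in\Lambda$, such that $|u|\ge3$, $p_j$ divides $|u|$, $u$ contains at most one $\flat$, and $c\ne f(u_1,u_2,u_3)$.

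Put $G=\bigcap_jG_j$ and $E=\bigcap_jE_j$.

**Claim 1.** *The machine accepts $x$ if and only if some word of $G$ has no factor in $E$.*

Suppose the machine accepts. A sufficiently long prefix of $\omega$ lies in $G$. If a factor $u$ of $\omega$ has at most one $\flat$ and its length is a positive multiple of $N$, then $|u|=N$. By the rule for $f$, no factor of $\omega$ lies in $E$.

Conversely, let $w\in G$ have no factor in $E$. Its second $\flat$ is in position $kN+1$ for some $k\ge1$. If $k\ge2$, put $i=(k-1)N+1$. Then $w_{i-1}\cdots w_{i+N-2}$ contains no $\flat$, while $w_{i+N}=\flat$. So $w_{i-1}\cdots w_{i+N}\in E$, a contradiction. Thus $k=1$, and $w$ agrees with $\omega$ in the first $N+1$ positions.

Suppose they agree through position $i+N-1$, where $i\ge2$ and $i+N\le|w|$. Then $w_{i-1}\cdots w_{i+N-2}$ contains exactly one $\flat$. Since $w_{i-1}\cdots w_{i+N}\notin E$, we get $w_{i+N}=\omega_{i+N}$. By induction, $w$ is a prefix of $\omega$, so the machine accepts. This proves Claim 1.

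Now let $\Gamma=\Lambda\cup\{\circ,\dashv\}$, and let $\varphi$ be the homomorphism that sends $a\in\Lambda$ to $a\circ$. Define
$$\hat E_j=\{\epsilon\}\ \cup\ \{y:y{\circ}\in\varphi(E_j)\}\ \cup\ \Gamma^*\Lambda\Lambda\Gamma^*.$$
This is a monoid, because the words of the middle set begin and end with letters of $\Lambda$. Consider the schedule whose first $q$ families are the singletons $\{D(\varphi(G_j){\dashv})\}$, followed by
$$\{\varphi(\Lambda^*)\},\qquad\{\hat E_1,\dots,\hat E_q\},\qquad\{\{\epsilon\}\cup{\circ}\Gamma^*\},\qquad\{(\Gamma\setminus\{\dashv\})^*\}.$$
All members are monoids, with DFAs computable in polynomial time.

**Claim 2.** *This schedule is complete if and only if every word of $G$ has a factor in $E$.*

Suppose every word of $G$ has such a factor. A word without $\dashv$ lies in the last zone. A word that contains $\dashv$ and lies in none of the first $q$ zones has the form $\varphi(v){\dashv}$ with $v\in G$. Write $v=v_1v_2v_3$ with $v_2\in E$, and write $\varphi(v_2)=y\circ$. The three factors $\varphi(v_1)$, $y$ and ${\circ}\varphi(v_3){\dashv}$ lie in zones $q+1$, $q+2$ and $q+3$. So the schedule is complete.

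Conversely, suppose it is complete. Let $v\in G$, and factor $w=\varphi(v){\dashv}$ along the zones. The first $q$ factors are empty, since the first nonempty one would be a prefix of $w$. The last factor is empty, since $w$ ends in $\dashv$. Hence $w=\varphi(v_1)yz$, with $y$ and $z$ in zones $q+2$ and $q+3$.

The word $w$ has no factor in $\Lambda\Lambda$, so $y=\epsilon$ or $y{\circ}\in\varphi(E)$. In either case $z$ contains $\dashv$, so $z$ is nonempty and begins with $\circ$. The letter $\circ$ occurs only in even positions of $w$, so $y\ne\epsilon$. Therefore $v$ has a factor in $E$. This proves Claim 2.

The schedule is thus complete exactly when the machine rejects $x$. The result follows because EXPSPACE is closed under complement. $\square$

### D.2 Proof of Theorem 4.6

**Lemma D.1.** *Let $\#$ be a letter that does not occur in $L$, and let $\Pi\subseteq(L\#)^t$ be a product of letter classes and monoids. After omitting factors equal to $\{\epsilon\}$, its factors can be grouped as $\Pi_1\#\cdots\Pi_t\#$, with each $\Pi_i\subseteq L$.*

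*Proof.* Every word of $\Pi$ has exactly $t$ occurrences of $\#$, and the factors are chosen independently. So within each factor, all words have the same number of occurrences. Hence no monoid factor uses $\#$, and a letter class that contains $\#$ equals $\{\#\}$. Split the product at these $t$ classes. $\square$

The upper bounds in Theorem 4.6 come from Theorem 4.1. For hardness, let $L$ be the guarded language of a schedule given by DFAs. Let $h$ encode the letters of $\Sigma$ by distinct binary words of length $\lceil\log_2|\Sigma|\rceil$. By Proposition 3.1(a), a DFA for $h(L)$ is computable in polynomial time.

If the schedule is complete, then $\sigma(L)=1$ by Lemma B.1 and Proposition 3.1(c). Hence $\sigma(h(L))=1$, and $\sigma((h(L)\#)^t)=1$ for every $t$.

Otherwise, choose $y\in\Gamma^*\setminus Z_1\cdots Z_d$, and let $T=\{\epsilon,y\}\cup\Delta\subseteq L$. We claim that no product $\Pi$ of letter classes and monoids satisfies
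$$h(T)\subseteq\Pi\subseteq h(L).$$
Such a product would contain $\epsilon$, so its factors would be monoids contained in $h(L)$. Their preimages under $h$ would then contradict Proposition 3.2. Thus $\sigma^+(h(L))\ge2$, which proves (a).

For (b), stay in the incomplete case. By Lemma D.1 and the claim, a component contained in $(h(L)\#)^t$ contains at most $(|T|-1)^t$ of the $|T|^t$ words of $(h(T)\#)^t$. Therefore
$$\sigma^+\big((h(L)\#)^t\big)\ge\Big(\frac{|T|}{|T|-1}\Big)^t\ge\exp(t/|T|).$$
Pad the DFA for $h(L)$ to $s\ge|\Delta|+2=|T|$ states. Put $c=\lceil3/\delta\rceil$ and $t=s^c$. Then $(h(L)\#)^t$ has a DFA over three letters with $n=st+2\le s^{c+2}$ states, computable in polynomial time. Finally, $t/|T|\ge s^{c-1}\ge n^{1-\delta}$. $\square$

## E. Properties of the Extensions

### E.1 Proof of Proposition 6.1

**Four letters.** Let $h$ encode $\Sigma$ by distinct words of length $\lceil\log_2|\Sigma|\rceil$. It uses a two-letter alphabet $\Gamma'$ for $\Gamma$, and two other letters for $\Delta$. The grammars constructed in Appendix C have no character generalization, so they transfer to $h(L)$. The number of DFA states grows by a factor $O(|\Sigma|)$.

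A one-seed grammar for $h(L)$ gives a product of monoids $M_t\subseteq h(L)$. Apply the argument for (3) to their preimages. For each $y\in W$, it gives an index $t$ with $h(y)\in M_t$ and $M_t\cap\Gamma'^*\subseteq h(W)^*$. The words of $h(W)$ have equal length, and no two differ in exactly one position. The parse tree argument of Appendix C.1 therefore applies to $h(W)$.

**More seeds.** Add the words $c_ic_i$ to $L$, for fresh letters $c_1,\dots,c_{m-1}$. Each can be given its own seed, which yields the required grammars.

Consider a component that contains $c_ic_i$. Its monoids contribute nothing to this word, since doubling a nonempty contribution would give another word containing $c_i$. So it has exactly two letter classes, both containing $c_i$. Any further letter in a class, or nonempty word in a monoid, would again give another word containing $c_i$. The component therefore equals $\{c_ic_i\}$.

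In a grammar with $m$ seeds, the one remaining component equals $L$, and Proposition 4.3 applies to it. $\square$

### E.2 Proof of Proposition 6.2

Let $R_1$ and $R_2$ be the two seed expressions for $L_n$ from Theorem 4.4. Put $c=|\Delta|+4$ and $t=2cn$. The target grammar has start production $S\to(Y\#)^t$ and the $c$ productions
$$Y\to R_1\mid R_2\mid V_n{\dashv}\mid\epsilon\mid g\qquad(g\in\Delta).$$
Here $R_1$ and $R_2$ are translated as in Section 2, and the rules (1) serve as productions for the $V_j$.

The language is $L'_n=(L_n\#)^t$. By Theorem 4.4, it has an $O(n^3)$-state DFA and a plain one-seed grammar. Sampling terminates with probability one, since the only recursion produces a geometrically distributed number of iterations of a repetition. The $t$ blocks are independent. A block equals $\epsilon$, or any given guard, with probability at least $1/c$. It equals any given word of $W$ with probability at least $1/(c|W|)$.

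Now take a GLADE grammar of length at most $2^{2^n}=|W|$ for a subset of $L'_n$. By Lemma D.1, each component has the form $\Pi_1\#\cdots\Pi_t\#$ with $\Pi_i\subseteq L_n$. If $\Pi_i$ contains $\epsilon$ and every guard, then it contains at most $|W|/N\le|W|/2$ words of $W$, by Proposition 4.3. In every case, a sampled block lies outside $\Pi_i$ with probability at least $1/(2c)$.

The component therefore contains the sampled word with probability at most $(1-1/(2c))^t\le\exp(-n)$. Summing over the $m$ components gives the result. $\square$
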